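\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf A One-Third Breakdown Barrier for\\ Generalized Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized rank regression (GRR) minimizes a linear combination of ordered residuals whose coefficients, the scores, need not be monotone. This paper determines how much robustness this freedom can give to the global minimizers. For any fixed scores, almost every design and every response vector, altering $\lfloor(n+1)/3\rfloor$ suitably chosen responses causes breakdown; no covariate has to be changed. For noiseless responses the bound holds on every design. The proof splits an arbitrary vector at random into two unequal parts whose order statistics have identical marginal laws. The constant $1/3$ is sharp. When covariates may also be corrupted, the largest breakdown point for centered scores and a generic design with $p$ covariates is exactly $\lfloor(n-p+2)/3\rfloor/n$. For fixed $p$, continuous covariates and symmetric, strictly unimodal noise with finite Fisher information, we find the best efficiency at each such breakdown point. Under normal noise it is $35\%$ at $1/10$ and $2\%$ at $1/3$. For each fixed covariate distribution, the best efficiency falls to the same $2\%$ as the breakdown point approaches $1/3$, even if only responses are corrupted.
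\end{abstract}

\section{Introduction}

Rank-based methods are a standard alternative to least squares when the responses may contain outliers. Consider the linear model
\begin{equation}\label{eq:model}
Y_i=X_i^\top\beta^*+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
with covariates $X_i\in\R^p$ and noise $\epsilon_i$ independent of $X_i$. Write $X$ for the $n\times p$ design matrix and $Y$ for the response vector. Given real scores $a_1,\dots,a_n$, a rank regression estimator is a minimizer of
\begin{equation}\label{eq:loss}
\cL(\beta)=D(Y-X\beta),\qquad D(z)=\sum_{i=1}^n a_i z_{(i)},
\end{equation}
where $z_{(1)}\le\dots\le z_{(n)}$ are the order statistics of $z$. \citet{jaeckel} took the scores to be non-decreasing, so that the loss is convex. \citet{tu} recently removed this restriction and called the resulting method generalized rank regression (GRR). They proved that a suitable stationary point is asymptotically normal, and that non-monotone scores can be fully efficient under noise laws, such as the Cauchy, for which convex methods are not \citep{feng}. Exact minimization for general scores was studied by \citet{cerny}.

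A second motivation for GRR is robustness. Remark~4 of \citet{tu} states that a score-generating function which is flat on $[0,x_0]$ and $[x_1,1]$ gives the asymptotic breakdown point $\min\{x_0,1-x_1\}$. This would allow every value up to $1/2$. The analogy with $M$-estimation points the same way. When only responses are corrupted, the breakdown point of least absolute deviations depends on the design \citep{he,ellis} and is about $0.239$ for Gaussian covariates \citep{dwork}, whereas non-convex $M$-estimators with slowly varying losses reach the maximum that equivariance permits \citep{mizera}. Several relatives of \eqref{eq:loss} also reach $1/2$. They rank the absolute residuals \citep{rousseeuw,hossjer}, use pairwise differences of residuals \citep{croux}, or take weights from a preliminary robust fit \citep{chang}. It is natural to ask how close a good choice of scores in \eqref{eq:loss} can come to $1/2$, and at what cost in efficiency.

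We show that the limit is $1/3$, for the replacement breakdown point of \citet{donoho}. For one special loss this number is familiar. The range between the $\alpha$- and $(1-\alpha)$-quantiles, viewed as a scale estimate, explodes under a fraction $\alpha$ of outliers and implodes under a fraction $1-2\alpha$. This reasoning extends to all scores if the adversary may create leverage points. It does not apply when only the responses may be altered, for two reasons.
\begin{enumerate}
\item[(a)] Explosion of the loss no longer implies breakdown. A single outlier makes the sum of absolute deviations arbitrarily large, yet its minimizer can withstand many outliers.
\item[(b)] The loss is not convex, so it is not enough to examine directional derivatives. The most harmful contamination depends on both the scores and the design.
\end{enumerate}
Our main argument avoids looking for the most harmful contamination. We construct one random contamination of at most $\lfloor(n+1)/3\rfloor$ responses, which does not depend on the scores. For noiseless data it gives the true fit and an arbitrarily distant fit the same expected loss, for all scores at once. We are not aware of an earlier bound below $1/2$ that covers all scores.

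We then show that the bound is attained and determine what attaining it costs. Monotone scores stop at $1/4$, and so does the sinusoidal score that is optimal for Cauchy noise. Scores that vanish on both outer thirds can reach $1/3$, so non-convexity does help. Under leverage contamination and symmetric unimodal noise, we obtain the entire trade-off between breakdown point and efficiency in closed form. Near $1/3$, restricting the outliers to the responses does not improve this trade-off for any fixed continuous covariate distribution with finite variance.

Section~\ref{sec:bp} contains the finite-sample results and Section~\ref{sec:eff} the efficiency bounds. Section~\ref{sec:end} discusses their scope. All proofs are in the appendices.

We write $|\cdot|_2$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $|S|$ for the size of a set, $\I(\cdot)$ for an indicator, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2[0,1]$. A vector is $m$-sparse if it has at most $m$ non-zero entries. ``Almost every design'' refers to Lebesgue measure on $\R^{n\times p}$.

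\section{Breakdown Point of Generalized Rank Regression}\label{sec:bp}

Let $m_Y(X,Y)$ be the least $m$ such that, by altering at most $m$ responses, one can make the set of global minimizers of \eqref{eq:loss} empty or make it contain points of arbitrarily large norm. Define $m_{XY}(X,Y)$ in the same way, allowing at most $m$ entire cases $(X_i,Y_i)$ to be replaced. The \emph{response} and \emph{casewise} breakdown points are $m_Y/n$ and $m_{XY}/n$. Clearly $m_{XY}\le m_Y$.

We call the scores \emph{centered} if $\sum_i a_i=0$. In this case summation by parts gives
\begin{equation}\label{eq:spacing}
D(z)=\sum_{k=1}^{n-1}A_k\{z_{(k+1)}-z_{(k)}\},\qquad A_k=\sum_{i>k}a_i .
\end{equation}
The weights $A_k$ may have either sign. Three examples will recur.
\begin{description}
\item[Example 1] (Monotone scores). These include the Wilcoxon, sign, single-level and flattened normal scores considered by \citet{tu}.
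\item[Example 2] (Sinusoidal score). Here $a_i=-\sin\{2\pi i/(n+1)\}$. This is Example~4 of \citet{tu}.
\item[Example 3] (Interquantile range). Here $D(z)=z_{(n+1-h)}-z_{(h)}$ for some $1\le h\le n/2$.
\end{description}

\subsection{Outliers in the responses}

Our main result places no condition on the signs, ordering or sum of the scores.

\begin{theorem}[One-third barrier]\label{thm:third}
Let $n\ge2$, $p\ge1$ and $a_1,\dots,a_n\in\R$.
\begin{itemize}
\item[a)] For every design $X$, we have $m_Y(X,0)\le\lfloor(n+1)/3\rfloor$.
\item[b)] For almost every design $X$, we have $m_Y(X,Y)\le\lfloor(n+1)/3\rfloor$ for all $Y\in\R^n$.
\end{itemize}
\end{theorem}

By equivariance, part a) applies to every noiseless response vector $Y=X\beta^*$. It also covers scores that are chosen after seeing the design. Part b) applies with probability one when the design has a density, whatever the noise.

The theorem rests on a combinatorial identity. Given $w\in\R^n$, a set $S\subset\{1,\dots,n\}$ and an index $j$, define two vectors by
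\begin{equation}\label{eq:split}
z_i=\begin{cases}w_j,&i\in S,\\ w_i,&i\notin S,\end{cases}
\qquad\qquad
z_i'=\begin{cases}w_i,&i\in S,\\ w_j,&i\notin S.\end{cases}
\end{equation}

\begin{proposition}[Matching order statistics]\label{prop:match}
For every $n\ge2$ there is a random pair $(S,j)$ with $|S|\le\lfloor(n+1)/3\rfloor$ that has the following property. For all $w_1\le\dots\le w_n$ and all $k$, the order statistics $z_{(k)}$ and $z'_{(k)}$ have the same distribution.
\end{proposition}

The vector $z$ retains about two thirds of the entries of $w$, while $z'$ retains about one third. No single order statistic detects this difference. For example, when $n=4$, take $(S,j)$ to be $(\{4\},2)$ or $(\{1\},3)$ with equal probability. The sorted vectors are
\[
\begin{array}{c|cc}
(S,j)&z&z'\\ \hline
(\{4\},2)&(w_1,w_2,w_2,w_3)&(w_2,w_2,w_2,w_4)\\
(\{1\},3)&(w_2,w_3,w_3,w_4)&(w_1,w_3,w_3,w_3).
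\end{array}
\]
In the proof of Theorem~\ref{thm:third}, $w$ is a column of the design. Up to a shift and a sign, $z'$ is the residual vector at the true fit and $z$ is the residual vector at a false one.

A simpler choice of $(S,j)$ shows that the scores in common use fall short of the barrier.

\begin{proposition}\label{prop:quarter}
Let $n\ge6$ and let the rows of $X$ be distinct. Suppose that the scores are non-decreasing with $a_2<a_{n-1}$, or are those of Example~2. Then $m_Y(X,Y)\le\lfloor n/4\rfloor+1$ for all $Y$.
\end{proposition}

\begin{remark}
The sign score gives least absolute deviations with an intercept, for which the value $1/4$ is classical; see \citet{ellis}. Proposition~\ref{prop:quarter} also bears on the two-stage algorithm of \citet{tu}, whose first stage uses a monotone score. The length of a sub-gradient step is bounded independently of $Y$. Hence an exact first-stage minimizer followed by any fixed number of second-stage steps inherits the bound of the proposition, whichever score the second stage uses.
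\end{remark}

\subsection{Casewise outliers and sharpness}

Call $X$ \emph{generic} if, for every forest with $p$ edges on the vertex set $\{1,\dots,n\}$, the $p$ differences $X_i-X_j$ along its edges are linearly independent. Almost every design is generic. For $p=1$ the condition says that the covariate values are distinct.

\begin{theorem}\label{thm:case}
Let $n\ge p+2$, let $X$ be generic and let $Y\in\R^n$.
\begin{itemize}
\item[a)] Suppose that the scores are centered, all $A_k$ are non-negative, and $T=\{k:A_k>0\}$ is non-empty. With $t_0=\min\{\min T,\,n-\max T\}$,
\[
\min\{t_0,\,|T|-p+1\}\le m_{XY}(X,Y)\le\min\{t_0,\,|T|\}.
\]
\item[b)] The maximum of $m_{XY}(X,Y)$ over all centered scores is $\lfloor(n-p+2)/3\rfloor$. It is attained by Example~3 with $h=\lfloor(n-p+2)/3\rfloor$.
\end{itemize}
\end{theorem}

For comparison, the maximum over all regression equivariant estimators of $p$ slopes and an intercept is $\lfloor(n-p+1)/2\rfloor$ \citep{leroy}. Theorems~\ref{thm:third} and~\ref{thm:case} together give, for every generic design,
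\[
\Big\lfloor\frac{n-p+2}{3}\Big\rfloor\le\max_{a_1,\dots,a_n}\ \min_{Y}\ m_Y(X,Y)\le\Big\lfloor\frac{n+1}{3}\Big\rfloor .
\]
The two sides coincide when $p=1$, and both equal $n/3+o(n)$ when $p=o(n)$. In this range, protecting the covariates does not raise the best asymptotic breakdown point.

\section{Efficiency at a Given Breakdown Point}\label{sec:eff}

We now let the data be independent draws from \eqref{eq:model} and let $n\to\infty$, under the following conditions.

\begin{condition}\label{cond:x}
The dimension $p$ is fixed. The covariate vector has a density, mean zero and a finite covariance matrix $\Sigma$.
\end{condition}

\begin{condition}\label{cond:f}
The noise density $f$ is symmetric, absolutely continuous and strictly decreasing on $(0,\infty)$. Its Fisher information $\cI(f)$ is finite.
\end{condition}

A \emph{score-generating function} is any $\varphi\in L^2[0,1]$ with $\int\varphi=0$ and $\int\varphi^2=1$. We use the centered scores $a_i=n\int_{(i-1)/n}^{i/n}\varphi$, for which
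\[
A_k=nJ(k/n),\qquad J(u)=\int_u^1\varphi .
\]
The asymptotic response breakdown point is $\alpha_Y(\varphi)=\sup\{\alpha:\Pb(m_Y\ge\alpha n)\to1\}$, and $\alpha_{XY}(\varphi)$ is defined likewise. By Theorem~\ref{thm:third}, $\alpha_{XY}(\varphi)\le\alpha_Y(\varphi)\le1/3$.

Let $F$ be the distribution function of the noise, and let $\varphi^*=-\cI(f)^{-1/2}(f'/f)\circ F^{-1}$ be the optimal score-generating function. The asymptotic covariance in Theorem~2 of \citet{tu} is $c_H^{-2}\Sigma^{-1}$, where $c_H=\cI(f)^{1/2}\langle\varphi,\varphi^*\rangle$. We therefore define the efficiency of $\varphi$, and a benchmark for it, by
\[
e(\varphi)=\langle\varphi,\varphi^*\rangle^2,\qquad
E(\alpha)=\int_\alpha^{1-\alpha}\varphi^*(u)^2\dd u .
\]

\begin{theorem}[Efficiency frontier]\label{thm:frontier}
Assume Conditions~\ref{cond:x} and~\ref{cond:f}, and let $0<\alpha\le1/3$.
\begin{itemize}
\item[a)] The maximum of $e(\varphi)$ subject to $\alpha_{XY}(\varphi)\ge\alpha$ is $E(\alpha)$. It is attained by
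\[
\varphi_\alpha(u)=E(\alpha)^{-1/2}\varphi^*(u)\,\I(\alpha<u<1-\alpha).
\]
\item[b)] The same holds if the constraint is that $\alpha_Y(\varphi)\ge\alpha$ for every bounded covariate distribution satisfying Condition~\ref{cond:x}.
\item[c)] If $\varphi^*$ has bounded variation on $[\alpha,1-\alpha]$, then any sequence $\hat\beta$ of global minimizers based on $\varphi_\alpha$ satisfies
\[
\sqrt n(\hat\beta-\beta^*)\xrightarrow{\rm d}\mathcal N\big(0,\{\cI(f)E(\alpha)\}^{-1}\Sigma^{-1}\big).
\]
\end{itemize}
\end{theorem}

Part c) shows that the breakdown point and the efficiency belong to the same estimator. Table~\ref{tab} evaluates the frontier for four noise laws. Under normal noise and for $\alpha\le1/4$, $E(\alpha)$ is the efficiency of least trimmed squares tuned to breakdown point $2\alpha$.

\begin{table}[ht]
\centering
\caption{The frontier $E(\alpha)$. In the first row, $\phi$ is the standard normal density and $q$ is its $(1-\alpha)$-quantile.}\label{tab}
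\begin{tabular}{llcccc}
\toprule
Noise&$E(\alpha)$&$\alpha=0.05$&$\alpha=0.10$&$\alpha=0.25$&$\alpha=1/3$\\
\midrule
Normal&$1-2\alpha-2q\phi(q)$&0.561&0.350&0.071&0.020\\
Logistic&$(1-2\alpha)^3$&0.729&0.512&0.125&0.037\\
Cauchy&$1-2\alpha+\sin(4\pi\alpha)/(2\pi)$&0.994&0.951&0.500&0.196\\
Laplace&$1-2\alpha$&0.900&0.800&0.500&0.333\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Flat tails]
For the replacement breakdown point, the formula $\min\{x_0,1-x_1\}$ needs two changes. First, $\varphi$ must vanish in the tails. If it equals a non-zero constant near $0$ or $1$, one leverage point causes breakdown, and the proof of Theorem~\ref{thm:frontier}b) gives bounded designs with arbitrarily small $\alpha_Y(\varphi)$. Second, a third term is needed. If $J$ is positive on $(x_0,x_1)$ and zero elsewhere, Theorem~\ref{thm:case}a) gives
\[
\alpha_{XY}(\varphi)=\min\{x_0,\ 1-x_1,\ x_1-x_0\}.
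\]
\end{remark}

The upper bounds in Theorem~\ref{thm:frontier} use leverage points, which are either inserted by the adversary or already present in an unfavourable design. One might hope that a benign design, such as a Gaussian or uniform one, would allow a response breakdown point near $1/3$ with much higher efficiency. Our last result rules this out.

\begin{theorem}[Efficiency at the barrier]\label{thm:rigid}
Fix any covariate distribution satisfying Condition~\ref{cond:x}, and assume Condition~\ref{cond:f}. Then
\[
\lim_{\alpha\uparrow1/3}\ \sup\{e(\varphi):\alpha_Y(\varphi)\ge\alpha\}=E(1/3).
\]
\end{theorem}

The proof perturbs a population version of the contamination in Proposition~\ref{prop:match}. That contamination has zero average gain. If a score withstands every fraction of outliers below $1/3$, no perturbation can make the average gain positive. The resulting first-order condition forces the odd part of the score to vanish on both outer thirds.

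\section{Concluding Remarks}\label{sec:end}

Allowing non-monotone scores raises the ceiling on the breakdown point of rank regression from $1/4$ to $1/3$, and under normal noise the new ceiling is reached only at $2\%$ efficiency. The obstruction is that the loss is linear in the ordered residuals. \citet{tu} observe that GRR and $M$-estimation are equivalent locally but not globally. The gap between $1/3$ and $1/2$ gives one measure of the difference.

The barrier concerns global minimizers, scores that do not depend on the responses, and outliers at positions chosen by the adversary. We make no claim about scores estimated from a preliminary fit, or about the weaker model in which the corrupted responses are selected at random. A rule that chooses a stationary point by some other criterion is not covered by Theorem~\ref{thm:third}, although Lemma~\ref{lem:lev} shows that it still obeys the upper bound in Theorem~\ref{thm:frontier}a). Two questions remain open: the exact dependence of the best $m_Y$ on $p$, and the efficiency frontier below $1/3$ for response outliers on a given design.

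\appendix

\section{Proofs for Section~\ref{sec:bp}}

The function $D$ is Lipschitz and positively homogeneous. The first lemma is a version of the usual exact-fit argument \citep{leroy,ellis}.

\begin{lemma}\label{lem:fit}
Let $v\ne0$ and let $y$ be $m$-sparse. If $D(y+Xv)\le D(y)$, then $m_Y(X,0)\le m$. If the inequality is strict, then $m_Y(X,Y)\le m$ for all $Y$.
\end{lemma}

\begin{proof}
With responses $y$ we have $\cL(-v)\le\cL(0)$. So if a minimizer exists, a non-zero one exists. Multiplying $y$ by $t>0$ multiplies the minimizers by $t$, which proves the first claim.

With responses $Y+ty$ and $t\to\infty$, we have $\cL(-tv)=tD(y+Xv)+O(1)$, while $\cL(\beta)=tD(y)+O(1)$ uniformly on bounded sets. Under strict inequality, any bounded set therefore eventually contains no minimizer.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:match}}

Let $m=\lfloor(n+1)/3\rfloor$. Since $n\in\{3m-1,3m,3m+1\}$, we can write
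\[
n=c_-+c_++m+1,\qquad c_-,c_+\in\{m-1,m\}.
\]
Draw $s_-$ uniformly from $\{0,\dots,m\}$, and put $s_+=m-s_-$ and $j=c_-+s_-+1$. There are $c_-+s_-$ indices below $j$ and $c_++s_+$ above it, and $s_+$ is also uniform on $\{0,\dots,m\}$.

We apply the same selection rule on each side of $j$. Dropping the subscript, number the $c+s$ indices of that side from the outer end inwards.
\begin{itemize}
\item If $s\le c$, select a uniformly random subset of size $s$ from the first $c$ positions.
\item Otherwise $s=m=c+1$ and the side has $2m-1$ positions. Select all the odd positions or all the even positions, according to a fair coin.
\end{itemize}
At most $s$ indices are selected in either case. The set $S$ of all selected indices thus has size at most $s_-+s_+=m$.

Fix a side and an integer $x\ge0$. On the event $\{x\le c+s\}$, let $N_x$ be the number selected among its first $x$ positions. We claim that for every $l$,
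\begin{equation}\label{eq:sym}
\Pb(x\le c+s,\ N_x=l)=\Pb(x\le c+s,\ x-N_x=l).
\end{equation}
Conditionally on $s=c+1$, this holds because the selected set and its complement in that side have the same law. Now condition on $s\le c$, so that $s$ is uniform on $\{0,\dots,c\}$.
\begin{itemize}
\item Let $x\le c$. We use Bayes's identity $\int_0^1\binom xl\theta^l(1-\theta)^{x-l}\dd\theta=1/(x+1)$. Applied with $c$ in place of $x$, it shows that the selection can be generated by drawing $\theta$ uniformly from $[0,1]$ and then selecting each of the first $c$ positions independently with probability $\theta$. Applied again, it shows that $N_x$ is uniform on $\{0,\dots,x\}$.
\item Let $x>c$. Then $N_x=s$, and the event $x\le c+s$ says that $x-c\le s\le c$. This range is invariant under $s\mapsto x-s$.
\end{itemize}
This proves \eqref{eq:sym}.

Fix $\xi\in\R$ and let $x=|\{i:w_i\le\xi\}|$. Let $M$ and $M'$ be the numbers of entries of $z$ and $z'$ that are at most $\xi$. The event $w_j>\xi$ is the event $x\le c_-+s_-$. On it, $M=x-N_x$ and $M'=N_x$, with $N$ counted on the lower side. The complementary event is $n-x\le c_++s_+$. On it, $n-M=(n-x)-N_{n-x}$ and $n-M'=N_{n-x}$, with $N$ counted on the upper side. By \eqref{eq:sym}, $M$ and $M'$ have the same law. Hence
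\[
\Pb(z_{(k)}\le\xi)=\Pb(M\ge k)=\Pb(M'\ge k)=\Pb(z'_{(k)}\le\xi)
\]
for all $k$ and $\xi$. \qed

\subsection{Proof of Theorem~\ref{thm:third}}

Keep $m$, $c_\pm$ and $s_\pm$ from the preceding proof. Let $w$ be the first column of $X$, with the cases relabelled so that $w_1\le\dots\le w_n$. For a pair $(S,j)$, put
\[
y=z-w=w_j\mathbf 1-z',\qquad
\Gamma_+=D(y+w)-D(y),\qquad \Gamma_-=D(-y-w)-D(-y).
\]
The vector $y$ is supported on $S$. The symmetrized loss
\[
\bar D(z)=D(z)+D(-z)=\sum_i(a_i-a_{n+1-i})z_{(i)}
\]
is even, and it is unchanged when a constant is added to all entries. So $\bar D(y)=\bar D(z')$, and
\begin{equation}\label{eq:gamma}
\Gamma_++\Gamma_-=\bar D(z)-\bar D(z').
\end{equation}
For the random pair of Proposition~\ref{prop:match}, the right-hand side has mean zero. Some outcome therefore has $\Gamma_+\le0$ or $\Gamma_-\le0$, and Lemma~\ref{lem:fit} gives part a).

For part b), note that for each outcome $\Gamma_+$ is a linear form in $w$ on the cone $w_1<\dots<w_n$, because the orderings of the entries of $z$ and of $y$ are fixed there. Discard the null set of designs for which $w$ has ties, or for which one of these finitely many forms vanishes at $w$ without vanishing identically.

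If some outcome has $\Gamma_+<0$ or $\Gamma_-<0$, Lemma~\ref{lem:fit} completes the proof. Otherwise, since \eqref{eq:gamma} has mean zero, $\Gamma_+$ vanishes at $w$ for every outcome. It then vanishes identically, and we can read off its coefficients.
\begin{itemize}
\item When $s_-=0$, the coefficient of $w_i$ is $a_i$ for each $i\le c_-$.
\item When $s_+=0$, the coefficient of $w_i$ is $a_i$ for each $i>n-c_+$.
\item The sum of all coefficients is $\sum_ia_i$, since shifting $w$ leaves $y$ unchanged.
\end{itemize}
Thus the scores are centered and are supported on the $m+1$ central ranks $c_-+1,\dots,n-c_+$. Only the $m$ spacings between these ranks enter \eqref{eq:spacing}.

Suppose that some $A_k<0$. Lower $w_i$ to $w_{c_-+1}$ for $c_-+1<i\le k$, and raise $w_i$ to $w_{n-c_+}$ for $k<i<n-c_+$. The change $y$ is $(m-1)$-sparse, so $D(y)=0$ because $c_\pm\ge m-1$. On the other hand, $D(w+y)=A_k(w_{n-c_+}-w_{c_-+1})<0$. Lemma~\ref{lem:fit} applies.

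Suppose finally that all $A_k\ge0$, so that the loss is non-negative. Given any $\beta$, we can alter $m$ responses so that the $m+1$ central residuals at $\beta$ coincide. Then $\cL(\beta)=0$ and $\beta$ is a global minimizer. Since $\beta$ is arbitrary, $m_Y(X,Y)\le m$. \qed

\subsection{Proof of Proposition~\ref{prop:quarter}}

Choose $v$ so that $w=Xv$ has distinct entries, and relabel them in increasing order. Put $m=\lfloor n/4\rfloor+1$ and $N=n-2m$, so that $2\le N<2m$. Let $K(k)=\sum_{i\le k}(a_{n+1-i}-a_i)$. Then $K(0)=0$, $K(n-k)=K(k)$, and
\[
\bar D(z)=\int_\R K\big(|\{i:z_i\le\xi\}|\big)\dd\xi .
\]
We use the two pairs $(\{1,\dots,m\},\,n-m)$ and $(\{n-m+1,\dots,n\},\,m+1)$ in \eqref{eq:split}. For $w_x\le\xi<w_{x+1}$, the numbers of entries of $z$ and $z'$ that are at most $\xi$ are
\[
\begin{array}{l|ccc}
&x\le m&m<x<n-m&x\ge n-m\\ \hline
\text{first pair}&(0,\ x)&(x-m,\ m)&(x,\ n)\\
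\text{second pair}&(x,\ 0)&(x+m,\ n-m)&(n,\ x).
\end{array}
\]
When \eqref{eq:gamma} is summed over the two pairs, the outer columns cancel. What remains is
\[
\sum_{t=1}^{N-1}(w_{m+t+1}-w_{m+t})\{K(t)+K(N-t)-2K(m)\}.
\]
By Lemma~\ref{lem:fit}, it suffices to show that this sum is negative.

For non-decreasing scores, the linear interpolant of $K$ is concave and symmetric, hence non-decreasing on $[0,n/2]$. Thus $K(t)+K(N-t)\le2K(N/2)\le2K(m)$. If the last inequality is strict, we are done. If not, concavity shows that $K(m)$ is the maximum of $K$. The term with $t=1$ is then negative, because $K(2)-K(1)=a_{n-1}-a_2>0$.

For the sinusoidal score, put $\lambda=2\pi/(n+1)$. Then
\[
K(k)=\frac{\cos(\lambda/2)-\cos\{(k+1/2)\lambda\}}{\sin(\lambda/2)} .
\]
Since $m\ge(n+1)/4$, the positive angles $(t+1/2)\lambda$ and $(N-t+1/2)\lambda$ have sum at most $\pi$. The sum of their cosines is therefore non-negative. The angle $(m+1/2)\lambda$ lies in $(\pi/2,\pi]$ and has negative cosine. So every term is negative. \qed

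\subsection{Proof of Theorem~\ref{thm:case}}

\begin{lemma}\label{lem:lev}
Suppose that $a_k\ne0$ for some $k\le m$ or some $k>n-m$. Given any ball, one can replace at most $m$ cases so that the loss has no stationary point in that ball. In particular, $m_{XY}\le m$.
\end{lemma}

\begin{proof}
Let $k\le m$; the other case is symmetric. Replace $k$ cases by $(te_1,-t^2)$ and $(0,-2t^2),\dots,(0,-kt^2)$, where $e_1$ is the first unit vector. For large $t$ these cases occupy the lowest $k$ ranks on a neighbourhood of the ball, and the first of them has rank $k$. There the loss equals $-a_kt\beta_1$ plus a function whose Lipschitz constant is bounded in $t$.
\end{proof}

\emph{Part a).} The scores with indices $\min T$ and $\max T+1$ are non-zero, so $m_{XY}\le t_0$ by Lemma~\ref{lem:lev}. At any given $\beta$, altering $|T|$ responses can close all the spacings indexed by $T$. This makes $\beta$ a global minimizer, so $m_{XY}\le|T|$.

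For the lower bound, replace $m$ cases, where $m<t_0$ and $m\le|T|-p$. At $\beta=0$, the residuals with ranks from $\min T$ to $\max T+1$ lie in $[-|Y|_\infty,|Y|_\infty]$, where $Y$ is the original response vector. Hence $\cL(0)\le2|Y|_\infty\max_kA_k$.

By genericity and compactness, there is $\gamma>0$ such that for every $\beta$ and every forest with $p$ edges, some edge satisfies $|(X_i-X_j)^\top\beta|\ge\gamma|\beta|_2$. Let $\beta$ be such that $\Delta=\gamma|\beta|_2-2|Y|_\infty>0$. Any $p$ spacings between the $n-m$ unaltered residuals form such a forest. So at least $n-m-p$ of these spacings have length at least $\Delta$. After the $m$ other residuals are inserted, each of them still contains a spacing of length at least $\Delta/(m+1)$. Consequently at most $m+p-1<|T|$ of all $n-1$ spacings are shorter than $\Delta/(m+1)$, and
\[
\cL(\beta)\ge\frac{\gamma|\beta|_2-2|Y|_\infty}{m+1}\,\min_{k\in T}A_k .
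\]
Minimizers therefore exist and lie in a ball that does not depend on the replacements.

\emph{Part b).} Let $m=\lfloor(n-p+2)/3\rfloor$. Example~3 with $h=m$ has $t_0=m$ and $|T|-p+1=n-2m-p+2\ge m$. By part a), it has $m_{XY}=m$.

Now take any centered scores. By Lemma~\ref{lem:lev} we may assume that they are supported on the central ranks $m+1,\dots,n-m$. The number of central ranks satisfies $p\le n-2m\le m+p$, and $D(y)=0$ for every $m$-sparse $y$.

For each $q\in\{0,\dots,n-p\}$ there is $v\ne0$ such that $Xv$ has a block of $p$ equal entries, with $q$ entries strictly below it and the rest strictly above it. This is clear for $p=1$. For $p\ge2$, genericity implies that any $p+1$ rows are affinely independent. Take a hyperplane through a facet of their convex hull, and rotate it through the hull about $p-1$ vertices of that facet. It meets the other $n-p+1$ rows one at a time, which yields every value of $q$.

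Suppose that all $A_k\ge0$. Take $q=m$, and choose $\beta_0$ at which the $p$ cases of the block have equal residuals. For large $t$, these cases occupy ranks $m+1,\dots,m+p$ at $\beta_0-tv$. Alter the remaining $n-2m-p\le m$ central responses so that all central residuals coincide. Then $\beta_0-tv$ is a global minimizer, and so $m_{XY}\le m$.

Suppose instead that $A_k<0$ for some $k$, so that $m<k<n-m$. We find $w=Xv$ with $w_{(k)}<w_{(k+1)}$ such that at least $p$ central order statistics equal one of these two values. For $p=1$, any $v\ne0$ will do. For $p\ge2$, choose $q$ so that the block lies within the central ranks and covers ranks $k$ and $k+1$. By affine independence, a small perturbation of $v$ splits it into two tied blocks, separated between these two ranks. Now move each of the at most $m$ other central entries to the nearer of $w_{(k)}$ and $w_{(k+1)}$. The change $y$ satisfies
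\[
D(w+y)=A_k\{w_{(k+1)}-w_{(k)}\}<0=D(y),
\]
and Lemma~\ref{lem:fit} gives $m_{XY}\le m_Y\le m$. \qed

\section{Proofs for Section~\ref{sec:eff}}

For a square-integrable random variable $Z$ with quantile function $Q_Z$, and for $\varphi\in L^2[0,1]$ with $\int\varphi=0$, define
\begin{equation}\label{eq:pop}
D_\varphi(Z)=\langle\varphi,Q_Z\rangle=\int_\R J\{\Pb(Z\le\xi)\}\dd\xi .
\end{equation}
This functional is shift invariant. If $\int\varphi^2\le1$, then $|D_\varphi(Z)-D_\varphi(Z')|^2\le\E(Z-Z')^2$. With our choice of scores, $D(z)/n$ is exactly the value of $D_\varphi$ at the empirical law of $z$. Let $W$ denote the first coordinate of the covariate vector.

\begin{lemma}\label{lem:pop}
Let $V$ be a square-integrable random variable, jointly distributed with $W$ in any way, with $\Pb(V\ne0)<\alpha_Y(\varphi)$. Then $D_\varphi(V\pm W)\ge D_\varphi(V)$ for both signs.
\end{lemma}

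\begin{proof}
Attach to each case a variable $V_i$ so that the pairs $(W_i,V_i)$ are independent copies of $(W,V)$. Empirical quantile functions of square-integrable variables converge in $L^2[0,1]$ almost surely. If the conclusion failed, the strict inequality in Lemma~\ref{lem:fit} would therefore hold for all large $n$ with $y=(V_1,\dots,V_n)$. This gives $\limsup m_Y/n\le\Pb(V\ne0)$ almost surely, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:frontier}}

\emph{Parts a) and b).} By symmetry of $f$, the function $\varphi_\alpha$ is a score-generating function, and $e(\varphi_\alpha)=E(\alpha)$. On $(\alpha,1-\alpha)$, its function $J$ is a positive multiple of $f\{F^{-1}(u)\}-f\{F^{-1}(\alpha)\}>0$. Elsewhere $J$ is zero. Theorem~\ref{thm:case}a) gives $\alpha_Y(\varphi_\alpha)\ge\alpha_{XY}(\varphi_\alpha)=\min\{\alpha,1-2\alpha\}=\alpha$.

If $\varphi$ vanishes almost everywhere outside $(\alpha,1-\alpha)$, then $e(\varphi)\le E(\alpha)$ by the Cauchy--Schwarz inequality. It remains to show that every other $\varphi$ violates both constraints. Such a $\varphi$ has $\int_I\varphi\ne0$ for some closed interval $I$ contained in $(0,\alpha)$ or in $(1-\alpha,1)$. Hence, for some $\alpha'<\alpha$ and all large $n$, one of the first or last $\lfloor\alpha'n\rfloor$ scores is non-zero. Lemma~\ref{lem:lev} gives $\alpha_{XY}(\varphi)<\alpha$.

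For the constraint in b), let $U$ be uniform on $(0,1)$ and let $B=\I(U\in I)$. Let $V$ equal $0$, $2$ or $4$ according as $U$ lies to the left of $I$, in $I$, or to the right of $I$. If $I\subset(0,\alpha)$, subtract $4$ from $V$. Then $\Pb(V\ne0)<\alpha$. The variables $V$ and $V\pm B$ are non-decreasing functions of $U$, so
\[
D_\varphi(V\pm B)-D_\varphi(V)=\pm\int_I\varphi .
\]
Take $W=B-\E B+\eta U'$, where $U'$ is an independent uniform variable on $[-1,1]$ and $0<\eta<|\int_I\varphi|$. Take the other covariates independent and uniform on $[-1,1]$. This distribution is bounded and satisfies Condition~\ref{cond:x}. For one of the signs, $D_\varphi(V\pm W)<D_\varphi(V)$. Lemma~\ref{lem:pop} gives $\alpha_Y(\varphi)<\alpha$.

\emph{Part c).} Write $\varphi=\varphi_\alpha$, $b=\beta-\beta^*$, $\hat b=\hat\beta-\beta^*$ and $r_i(b)=\epsilon_i-X_i^\top b$. We first prove consistency. Since $\varphi$ is odd about $1/2$ and non-positive on $(0,1/2)$,
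\begin{equation}\label{eq:ranges}
D_\varphi(Z)=\int_\alpha^{1/2}\{Q_Z(1-t)-Q_Z(t)\}\,|\varphi(t)|\dd t .
\end{equation}
Among intervals of a given length, the centered one is the unique interval of largest probability under $f$. For $b\ne0$, the variable $X_1^\top b$ is not constant. So $r_1(b)$ gives probability less than $1-2t$ to every interval of length $2F^{-1}(1-t)$. By \eqref{eq:ranges}, the continuous function $b\mapsto D_\varphi\{r_1(b)\}$ is uniquely minimized at $0$. The functions $\cL(\beta^*+b)/n$ converge to it uniformly on compact sets, because they converge pointwise and have almost surely bounded Lipschitz constants.

Fix $t_1\in(\alpha,1/2)$ and put $\eta=(1-2t_1)/4$. The covariates have a density, and slabs form a Glivenko--Cantelli class. Hence there are $\delta,C>0$ such that, for all large $n$, no slab of width $\delta$ contains more than $\eta n$ of the $X_i$, and at most $\eta n$ of the $|\epsilon_i|$ exceed $C$. An interval containing more than $2\eta n$ of the residuals $r_i(b)$ then has length at least $\delta|b|_2-2C$. By \eqref{eq:ranges},
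\[
\cL(\beta^*+b)/n\ge(\delta|b|_2-2C)\int_\alpha^{t_1}|\varphi| .
\]
So minimizers exist and stay bounded, and $\hat b\to0$ almost surely.

Next put $d_k=a_{k+1}-a_k$. The sum $\sum_k|d_k|$ is bounded, and $d_k=0$ unless $k/n$ is within $1/n$ of $[\alpha,1-\alpha]$. For large $n$ we have $a_1=0$ and $\cL=\sum_kd_kS_k$, where the convex function $S_k$ is the sum of the $n-k$ largest residuals. The sum rule for Clarke subdifferentials gives $\sum_kd_kg_k=0$ for some $g_k\in-\partial S_k(\hat b)$. Almost surely, no more than $p+1$ residuals share a value at any $b$. Also $\max_i|X_i|_2=o_{\Pb}(\sqrt n)$. Therefore, uniformly in $k$,
\[
g_k=\sum_iX_i\,\I\{r_i(\hat b)>r_{(k)}(\hat b)\}+o_{\Pb}(\sqrt n).
\]

We use three facts. First, $r_{(k)}(\hat b)-F^{-1}(k/n)\to0$ uniformly over the $k$ with $d_k\ne0$, by consistency and the Glivenko--Cantelli theorem. Second, each coordinate of $X_1\I\{r_1(b)>\xi\}$, indexed by $(b,\xi)$, ranges over a VC-subgraph class with a square-integrable envelope. Its empirical process is thus asymptotically equicontinuous \citep[Chapter~19]{vaart}. Third, since $\E X_1=0$ and $f$ is bounded and uniformly continuous,
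\[
\E[X_1\I\{r_1(b)>\xi\}]=-f(\xi)\Sigma b+o(|b|_2)
\]
uniformly in $\xi$. Together they give, uniformly over the same $k$,
\[
\frac{g_k}{n}=\frac1n\sum_iX_i\,\I\{F(\epsilon_i)>k/n\}-f\{F^{-1}(k/n)\}\Sigma\hat b+o_{\Pb}(n^{-1/2}+|\hat b|_2).
\]
The step function $\varphi_n(u)=\sum_kd_k\I(u>k/n)$ converges to $\varphi$ in $L^2$. Summation by parts gives $\sum_kd_kf\{F^{-1}(k/n)\}=\cI(f)^{1/2}\langle\varphi_n,\varphi^*\rangle\to c_H$. Multiplying the last display by $d_k$ and summing, we obtain
\[
c_H\Sigma\hat b=\frac1n\sum_iX_i\,\varphi\{F(\epsilon_i)\}+o_{\Pb}(n^{-1/2}+|\hat b|_2).
\]
Since $c_H^2=\cI(f)E(\alpha)>0$, the central limit theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:rigid}}

The supremum is non-increasing in $\alpha$, so it has a limit $e_0$. The choice $\varphi_{1/3}$ shows that $e_0\ge E(1/3)$. We prove the reverse inequality in three steps.

\emph{Step 1: a limiting score.} Choose score-generating functions $\varphi^{(l)}$ with $\alpha_Y(\varphi^{(l)})\to1/3$ and $e(\varphi^{(l)})\to e_0$. Along a subsequence they converge weakly in $L^2$ to some $\varphi$, which satisfies $\int\varphi=0$, $\int\varphi^2\le1$ and $\langle\varphi,\varphi^*\rangle^2=e_0$. The inequalities of Lemma~\ref{lem:pop} pass to the weak limit whenever $\Pb(V\ne0)<1/3$. They extend to $\Pb(V\ne0)=1/3$, because such a $V$ is an $L^2$ limit of independent thinnings of itself.

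Let $\psi(u)=\{\varphi(u)-\varphi(1-u)\}/2$ be the odd part of $\varphi$. Then $2D_\psi(Z)=D_\varphi(Z)+D_\varphi(-Z)$. So $D_\psi$ is even, and for square-integrable $V$,
\begin{equation}\label{eq:weak}
D_\psi(W+V)\ge D_\psi(V)\qquad\text{whenever }\Pb(V\ne0)\le1/3 .
\end{equation}
Put $K(u)=\int_u^1\psi$. This function is continuous, with $K(0)=0$ and $K(1-u)=K(u)$. We shall show that $K=0$ on $[0,1/3]$.

\emph{Step 2: a family of contaminations.} Let $H$ be the distribution function of $W$. It is continuous, so $U=H(W)$ is uniform. Take smooth functions $h$ and $\omega$ with compact support in $(0,1/3)$ and $(0,1)$, respectively. For $\theta\in(0,1)$ and $t\in\R$, put
\[
g(x)=\theta x+t\,\omega(\theta)h(x),\qquad0\le x\le1/3 .
\]
Then $g(0)=0$ and $g(1/3)=\theta/3$. If $|t|$ is small enough, $0\le g'\le1$ for every $\theta$.

Let $S$ be an event whose conditional probability given $W$ is $g'(U)$ if $U\le1/3$, is $1-\theta$ if $U\ge2/3$, and is zero otherwise. Then $\Pb(S)=1/3$. Let $\zeta$ be the $(1+\theta)/3$-quantile of $W$, and put
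\[
V=(\zeta-W)\I(S),\qquad Z=W+V,\qquad Z'=\zeta-V .
\]
Since $D_\psi(V)=D_\psi(Z')$, equations \eqref{eq:pop} and \eqref{eq:weak} give
\begin{equation}\label{eq:G}
0\le\int_\R G_{\theta,t}(\xi)\dd\xi,\qquad
G_{\theta,t}(\xi)=K\{\Pb(Z\le\xi)\}-K\{\Pb(Z'\le\xi)\}.
\end{equation}
Write $x=H(\xi)$, $\bar x=1-x$ and $\bar\theta=1-\theta$. Computing the two distribution functions and using the symmetry of $K$, we find
\[
G_{\theta,t}(\xi)=
\begin{cases}
K\{x-g(x)\}-K\{g(x)\},&x\le1/3,\\
K(x-\theta/3)-K(\theta/3),&1/3<x<(1+\theta)/3,\\
K(\bar x-\bar\theta/3)-K(\bar\theta/3),&(1+\theta)/3<x<2/3,\\
K(\theta\bar x)-K(\bar\theta\bar x),&x\ge2/3 .
\end{cases}
\]
For $x$ in the outer thirds, $|G_{\theta,t}(\xi)|\le2\int_0^{\min(x,\bar x)}|\psi|$. This bound is integrable in $\xi$, because $\psi$ and $Q_W$ belong to $L^2$. The middle third corresponds to a bounded set of $\xi$. We may therefore integrate \eqref{eq:G} over $\theta\in(0,1)$ and exchange the integrals.

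Fix $x$. The second line applies for $\theta\in(3x-1,1)$, and it changes sign under the reflection $\theta\mapsto3x-\theta$ of this interval. So it integrates to zero. The third line does too, for the same reason. The fourth line changes sign under $\theta\mapsto1-\theta$, and so does the first when $t\,h(x)=0$. Consequently, for small $|t|$,
\[
\Psi(t):=\int_{\{\xi:\,H(\xi)\in\operatorname{supp}h\}}\int_0^1\big[K\{x-g(x)\}-K\{g(x)\}\big]\dd\theta\dd\xi\ \ge\ 0=\Psi(0).
\]

\emph{Step 3: the first-order condition.} The outer integral in $\Psi$ is over a bounded set, on which $x$ is bounded away from zero. For small $|t|$, the map $\theta\mapsto g(x)$ is a diffeomorphism from $[0,1]$ onto $[0,x]$ that depends smoothly on $t$. After the substitution $s=g(x)$, only the Jacobian depends on $t$. Uniformly in $s$ and $x$, it equals
\[
\frac{\mathrm d\theta}{\mathrm ds}=\frac1x-\frac{t\,h(x)\,\omega'(s/x)}{x^2}+O(t^2).
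\]
Hence $\Psi$ is differentiable at its minimum $t=0$, and
\[
0=\Psi'(0)=\int\frac{h(x)}{x}\,\kappa(x)\dd\xi,\qquad
\kappa(x)=\int_0^1\omega'(\theta)\{K(\theta x)-K(\bar\theta x)\}\dd\theta ,
\]
where still $x=H(\xi)$. The function $\kappa$ is continuous. Since $H$ is continuous, the preimage of every non-empty open subinterval of $(0,1)$ has positive length. As $h$ is arbitrary, $\kappa$ vanishes on $(0,1/3)$.

As $\omega$ is also arbitrary, the continuous function $\theta\mapsto K(\theta x)-K(\bar\theta x)$ is constant on $[0,1]$ for each $x\in(0,1/3)$. It equals $0$ at $\theta=1/2$ and $K(x)$ at $\theta=1$. Thus $K=0$ on $[0,1/3]$, and $\psi$ vanishes almost everywhere outside $(1/3,2/3)$. Finally, $\varphi^*$ is odd about $1/2$ and $\int\psi^2\le1$, so
\[
e_0=\langle\varphi,\varphi^*\rangle^2=\langle\psi,\varphi^*\rangle^2\le E(1/3)
\]
by the Cauchy--Schwarz inequality. \qed

\end{document}
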